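# A short proof of the gain thresholds for equilateral formation control without reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with a planar agent that must form an equilateral triangle of given orientation with two agents pinned at the desired distance. The agent descends a potential made of distance errors and a signed area error with gain $K$. Sugie, Anderson, Sun and Dong showed that convergence to the correct position is global for $K>3/2$, is almost global for $2\sqrt3-2<K\le 3/2$, and can fail on an open set for $0<K<2\sqrt3-2$. We give a short proof of this theorem. Both convergence statements come from one Lyapunov identity, obtained by completing a square, and the two thresholds are values of one coefficient in it. The proof also gives explicit exponential estimates and, for $K\ge 2\sqrt3-2$, the exact region of attraction.

## I. INTRODUCTION

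Distance-based formation control is attractive because the agents do not need a common coordinate frame (see the survey [1]). Distances, however, cannot distinguish a triangle from its mirror image. Anderson et al. [2] addressed this by adding a signed area term to the potential function. Sugie et al. [3] then used that potential in a hierarchical strategy, in which each further agent forms an equilateral triangle with two earlier ones. Their main result [3, Theorem 2] describes how one such agent behaves, depending on the area gain $K$, when its two neighbors are pinned.

The proof in [3] solves for all equilibria and examines the Hessian at each of them as a function of $K$. Convergence is taken from the theory of analytic gradient systems. The step from instability of the incorrect equilibria to almost global convergence, usually supplied by a stable manifold theorem, is left implicit. Later work has covered more triangle shapes. Liu et al. [4] solve the equilibrium equations to obtain conditions for a unique equilibrium, including $K>3/2$ in the equilateral case. Sugie et al. [5] carry out the Hessian classification for isosceles triangles. Cao et al. [6], as summarized in [5], treat general triangles with the particular gain $K=4$.

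The purpose of this paper is to prove the whole of [3, Theorem 2] more simply. As a Lyapunov function we take the squared distance to the target, divided by a power of the distance to the symmetry axis. For the gains in question its derivative is a negative combination of three squares. Global and almost global convergence then follow by integrating a linear differential inequality, and the instability of the incorrect equilibria is a consequence rather than a prerequisite. No invariance principle, convergence theorem for gradient flows or stable manifold theorem is needed. The remaining local claims are read off from diagonal matrices.

The ingredients have precedents. Lower bounds on the inner product of the gradient with the error are standard for quartic costs in phase retrieval [7]. Multiplying by a power of the equation of an invariant line is a device of Darboux theory [8, Ch. 8]. Dörfler and Francis [9] found the exact region of attraction of a triangular formation without area term by studying an invariant set. The squared norm is used as an extra variable in trilateration (see [10]). To our knowledge, the resulting Lyapunov function is new for the present problem.

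Section II sets up the problem and Section III contains the proof. Section IV gives examples, and Section V concludes.

## II. PROBLEM SETTING

Let agents $i$ and $j$ be fixed in $\mathbf R^2$ with $\|p_i-p_j\|=d^*>0$. Agent $k$ obeys $\dot p_k=-\partial V/\partial p_k$, where

$$
V=\frac14\sum_{l\in\{i,j\}}\big(\|p_k-p_l\|^2-(d^*)^2\big)^2+\frac K2\,(Z-Z^*)^2 . \tag{1}
$$

Here $K>0$, $Z=\frac12\det[\,p_j-p_i,\ p_k-p_i\,]$ is the signed area, and $Z^*=\pm\frac{\sqrt3}{4}(d^*)^2$ is its desired value. This is the potential of [2], [3], in which the term for the edge $(i,j)$ now vanishes. The *correct* position $p^*$ is the unique zero of $V$. All other equilibria are called *incorrect*.

Measure length in units of $d^*/2$ and time in units of $(d^*/2)^{-2}$. This does not change $K$, since every term of (1) has degree four in length. After a rigid motion and possibly a reflection, we may assume

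$$
p_i=(-1,0),\qquad p_j=(1,0),\qquad p^*=(0,\sqrt3).
$$

Write $p=p_k=(x,y)$ and put

$$
s:=x^2+y^2-3,\qquad w:=y-\sqrt3 .
$$

The two errors in squared distance are $s\pm2x$, and $Z-Z^*=w$. Hence

$$
V=\tfrac12s^2+2x^2+\tfrac12Kw^2, \tag{2}
$$

$$
\dot x=-2(s+2)x,\qquad \dot y=-2sy-Kw . \tag{3}
$$

Since $V$ is radially unbounded and does not increase, solutions are bounded and exist for all $t\ge0$. By the first equation in (3), $x(t)$ is either identically zero or never zero. On the invariant axis $x=0$, the second equation becomes

$$
\dot y=(\sqrt3-y)\,q(y),\qquad q(y):=2y^2+2\sqrt3\,y+K . \tag{4}
$$

For $K\le3/2$ the roots $y_\pm=\frac12(-\sqrt3\pm\sqrt{3-2K})$ of $q$ are real and negative. They give the incorrect equilibria $p_\pm:=(0,y_\pm)$, which coincide when $K=3/2$. Finally, let $K_0:=2\sqrt3-2=4/(1+\sqrt3)$.

## III. PROPOSED METHOD

### A. Analysis for the equilateral case

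For a parameter $0<\mu\le2$, define

$$
D:=\|p-p^*\|^2=x^2+w^2,\qquad W:=\frac{D}{|x|^{2-\mu}},\qquad K_\mu:=\mu+\frac3\mu-2 .
$$

When $\mu=2$, we mean $W=D$ on the whole plane. The two thresholds are

$$
K_2=3/2,\qquad K_{\sqrt3}=K_0 .
$$

**Lemma 1:** Consider a solution of (3), and suppose that $x(0)\ne0$ or $\mu=2$. Then

$$
\dot W=-\frac{2}{|x|^{2-\mu}}\Big[\mu\Big(D+\frac{\sqrt3(1+\mu)}{\mu}\,w\Big)^2+2\mu x^2+(K-K_\mu)w^2\Big]. \tag{5}
$$

If moreover $K>K_\mu$, then with $c:=\min\{2\mu,\,K-K_\mu\}>0$,

$$
\|p(t)-p^*\|^\mu\le W(0)\,e^{-2ct}\qquad(t\ge0). \tag{6}
$$

**Proof:** Note that $s=D+2\sqrt3w$ and $x^2+yw=D+\sqrt3w$. By (3),

$$
-\tfrac12\dot D=2s(D+\sqrt3w)+4x^2+Kw^2,\qquad
\frac{d}{dt}|x|^{\mu-2}=2(2-\mu)(s+2)\,|x|^{\mu-2}.
$$

Therefore

$$
\begin{aligned}
-\tfrac12|x|^{2-\mu}\,\dot W
&=2s(D+\sqrt3w)+4x^2+Kw^2-(2-\mu)(s+2)D\\
&=s(\mu D+2\sqrt3w)+2\mu x^2+(K+2\mu-4)w^2\\
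&=\mu D^2+2\sqrt3(1+\mu)Dw+2\mu x^2+(K+2\mu+8)w^2 .
\end{aligned}
$$

Completing the square in $D$ subtracts $3(1+\mu)^2/\mu$ from the coefficient of $w^2$, which leaves $K-K_\mu$. This proves (5).

If $K>K_\mu$, the bracket in (5) is at least $cD$, so $\dot W\le-2cW$. Also $W\ge\|p-p^*\|^\mu$, because $|x|\le\|p-p^*\|$. This proves (6). **(QED)**

We can now prove [3, Theorem 2], in a slightly more precise form.

**Theorem 1:** In the setting of Section II, the correct equilibrium $p^*$ is locally exponentially stable for every $K>0$, and the following hold.

(i) If $K>3/2$, then $p^*$ is the only equilibrium, and every trajectory converges to it exponentially.

(ii) If $K_0<K\le3/2$, then the incorrect equilibria are exactly $p_+$ and $p_-$, and they are unstable. A trajectory converges to $p^*$ if and only if it starts outside the half-line $\{x=0,\ y\le y_+\}$. In particular, almost all trajectories converge to $p^*$.

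(iii) If $0<K<K_0$, then there are exactly four incorrect equilibria: the locally exponentially stable point $p_-$, the source $p_+$, and two saddles. In particular, all trajectories starting near $p_-$ converge to an incorrect formation.

**Proof:** In (3), $\dot x$ is odd in $x$ and $\dot y$ is even in $x$. So the Jacobian at a point $(0,y)$ is diagonal, and by (4) it equals

$$
J(y)=\operatorname{diag}\big(2(1-y^2),\ (\sqrt3-y)q'(y)-q(y)\big).
$$

As $J(\sqrt3)=\operatorname{diag}(-4,\,-12-K)$, the point $p^*$ is locally exponentially stable.

(i) Apply (6) with $\mu=2$.

(ii) By (6) with $\mu=\sqrt3$, every trajectory off the axis converges to $p^*$. Hence all equilibria lie on the axis, and by (4) they are $p^*$ and $p_\pm$. The points $p_\pm$ are unstable, since points off the axis lie arbitrarily close to them. On the axis, $q(y)>0$ for $y>y_+$, so (4) gives $y(t)\to\sqrt3$ if $y(0)>y_+$. If $y(0)\le y_+$, then $y(t)$ cannot pass the equilibrium $y_+$.

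(iii) We have $q(-1)=K-K_0<0<q(0)$. Thus $y_-<-1<y_+<0$ and $q'(y_-)<0<q'(y_+)$. Both diagonal entries of $J(y_-)$ are therefore negative, and both of $J(y_+)$ are positive.

On each of the half-planes $x>0$ and $x<0$, the pair $(s,y)$ is a smooth coordinate system. Substituting $x^2=s+3-y^2$ into (2) gives

$$
V=\tfrac12(s+2)^2-\tfrac12(4-K)y^2-\sqrt3Ky+\text{const}.
$$

Since $K<4$, this quadratic has exactly one critical point, a nondegenerate saddle at $s=-2$, $y=-\sqrt3K/(4-K)$. There $x^2=1-y^2$, which is positive because $(1+\sqrt3)K<4$. So each half-plane contains exactly one equilibrium, and it is a saddle. **(QED)**

**Remark 1:** The choice $\mu=\sqrt3$ is the one that minimizes $K_\mu=K_0+(\mu-\sqrt3)^2/\mu$. By (iii), the threshold it gives cannot be lowered.

**Remark 2:** Statement (ii) also holds at $K=K_0$, where the stability of $p_-=(0,-1)$ is left undecided in [3]. Indeed, let $\mu=\sqrt3$ and $x(0)\neq0$. Then (5) gives $\dot W\le-4\mu|x|^\mu$, so $|x(t)|^\mu$ is integrable on $[0,\infty)$. It is also uniformly continuous, since the trajectory is bounded, and so it tends to zero. Hence $D\le W(0)|x|^{2-\mu}\to0$, and the rest of the proof of (ii) applies unchanged. In particular, $p_-$ is unstable at this gain.

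### B. The same identity for isosceles triangles

The computation does not depend on the height being $\sqrt3$. Keep $p_i$ and $p_j$, and take the desired distances and area from a target $p^*=(0,b)$ with $b>0$. Then (2) and (3) hold with $s=x^2+y^2-b^2$ and $w=y-b$. Replacing $\sqrt3$ by $b$ in the proof of Lemma 1 turns the coefficient $K+2\mu+8$ into $K+2\mu-4+4b^2$. So the lemma holds with $b$ in place of $\sqrt3$ and

$$
K_\mu=4-2\mu+\frac{b^2(1-\mu)^2}{\mu}.
$$

Taking $\mu=2$ gives global exponential convergence for $K>b^2/2$. If $b^2>8/3$, we may also take $\mu=b/\sqrt{b^2-2}<2$. This gives exponential convergence from every point off the axis for $K>2b\sqrt{b^2-2}-2(b^2-2)$. These are the two thresholds found in [5] by classifying Hessians.

## IV. EXAMPLES

Let $d^*=2$, so that no rescaling is needed. The gains $K=20$ and $K=0.6$ are those simulated in [3].

For $K=20$, (6) gives $\|p(t)-p^*\|\le e^{-4t}\|p(0)-p^*\|$ from every initial position. The rate is optimal, because $-4$ is an eigenvalue of $J(\sqrt3)$.

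For $K=3/2$, the only incorrect equilibrium is $(0,-\sqrt3/2)$. Its Jacobian is singular, but the proof needs no separate argument for it. Only trajectories starting on the axis at or below this point miss the target.

For $K=0.6$, the stable incorrect equilibrium is approximately $(0,-1.537)$. The source is near $(0,-0.195)$, and the saddles are near $(\pm0.952,-0.306)$.

## V. CONCLUSIONS

We have proved the three-agent theorem of [3] for a follower with two pinned neighbors and an equilateral target. Its global and almost global parts are the cases $\mu=2$ and $\mu=\sqrt3$ of the identity (5). This identity also yields explicit rates, settles the boundary gain $2\sqrt3-2$, and extends to isosceles targets with pinned base. Scalene targets and the cascade of $n$ moving agents have not been treated here.
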